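# Short Proofs for Auditing Linear Classifiers with Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor with query access to a hidden linear classifier wants to know whether it depends on a given feature. Yadav, Moshkovitz and Chaudhuri showed that one counterfactual explanation settles this question, and gave an $O(d\log(2c/\epsilon))$ query bound for an auditor that uses anchors. We give short, self-contained proofs for both auditors. The single-query theorem follows from one application of Pythagoras' theorem. For the anchor auditor, we choose its warm-up input so that every classifier consistent with the labels leads to the right decision. This removes the volume estimate and the active learning guarantee from the proof, and lowers the bound to $2d+2$ queries for every $\epsilon$.

## 1 Introduction

Models that make consequential decisions are often confidential, so an outside party can examine them only by asking questions. When each answer comes with an explanation, one hopes that fewer questions are needed.

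Yadav, Moshkovitz and Chaudhuri [1] made this precise for *feature sensitivity*, the dependence of a model on a designated feature. Their headline theorem says that a linear classifier can be audited with a single counterfactual query. Its proof computes the projection onto a hyperplane by Lagrange multipliers and then relates that projection to the counterfactual.

Their companion theorem, on anchor explanations, has the longest proof in [1]. It bounds the volume of a slab, reduces to a worst-case anchor, and invokes a convergence rate for the ellipsoid-based learner of [2].

Both proofs determine more than the audit needs: the first locates the counterfactual, and the second approximates all the weights. We show that both steps can be skipped.

- We prove the single-query theorem, for the same auditor, by comparing the counterfactual with one other point.
- We prove the anchor bound from the identity $(\alpha+\beta)(\alpha-\beta)=\alpha^2-\beta^2$ and a short compactness argument. We keep the algorithm, and choose its threshold and its warm-up set, an input that [1] leaves to the user.
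- The resulting anchor bound does not depend on $\epsilon$, and it holds whichever correct anchors are returned.

The proofs use no lemma from [1] and no guarantee from [2].

## 2 Preliminaries

We work in the framework of [1]. A data scientist (DS) holds a hidden model on $\mathcal X=\mathbb R^d$ from the class $\mathcal H_{LC}$ of linear classifiers,

$$h_\theta(x)=\operatorname{sign} f_\theta(x),\qquad f_\theta(x)=\langle w,x\rangle+b,\qquad \theta=(w,b)\in\mathbb R^{d+1}.$$

We set $\operatorname{sign}0=+1$. The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_d$ is the standard basis. A query is a point of $\mathcal X$, and the DS answers it truthfully with a label and an explanation.

The feature of interest is the $d$-th one. A *pair* consists of two inputs $(z,a)$ and $(z,a')$ that share the other features $z\in\mathbb R^{d-1}$. It is *responsive* if its two labels differ. The *score* $s(h)$ is the probability that a random pair is responsive.

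**Definition 1** ([1]). An $(\epsilon,0)$-auditor answers, with probability one, `Yes` if $s(h)>\epsilon$ and `No` if $s(h)=0$.

As in [1], a zero score stands for the absence of sensitivity:

$$s(h_\theta)=0\iff w_d=0. \tag{1}$$

Both of the original proofs use this convention. It is automatic when the distribution of $(z,a,a')$ has full support, because for $w_d\ne0$ the responsive pairs contain a nonempty open set. It also cannot be dropped: if the random pairs avoided the decision boundary, the counterfactual auditor below could answer `Yes` at score zero.

## 3 Auditing Feature Sensitivity

### 3.1 Counterfactual Explanations

A counterfactual explanation of $x$ is a nearest point $x'$ with the opposite label. The auditor $\texttt{AlgLC}_c$ of [1] queries an arbitrary $x$ and answers `Yes` exactly when $x'_d\neq x_d$. If $w=0$, there is no counterfactual and the answer is `No`.

The auditor is correct because movement orthogonal to $w$ adds distance and never changes the label.

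**Theorem 1** ([1, §3.1.1]). *For every $\epsilon\in[0,1]$, a single query makes $\texttt{AlgLC}_c$ an $(\epsilon,0)$-auditor for feature sensitivity on $\mathcal H_{LC}$.*

The proof is in Appendix A.1.

### 3.2 Anchor Explanations

An anchor [3] is a region containing the query. Following [1], we take anchors to have perfect precision, so points sampled from an anchor share the query's label. In this subsection $z$ may have any density. This includes the distribution in the volume computation of [1], where $z$ is uniform on the unit ball and $\{a,a'\}=\{0,1\}$.

The auditor $\texttt{AlgLC}_a$ has a labeled warm-up set $W$, a number of rounds $n$ and a threshold $\Delta$.

1. It starts with the labeled set $Q=W$.
2. In each round it fits an ellipsoid inside the version space of $Q$, the set of parameters consistent with $Q$. It uses the ellipsoid to choose a query, then adds the query and samples from its anchor to $Q$.
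3. It takes the center $\hat\theta=(\hat w,\hat b)$ of the final ellipsoid and answers `Yes` exactly when $|\hat w_d|>\Delta$.

A classifier determines its parameters only up to a positive factor, so the threshold needs a fixed scale. We use $\|\hat\theta\|=1$. Since the center lies in the version space and $W\subseteq Q$,

$$\|\hat\theta\|=1\qquad\text{and}\qquad y\,f_{\hat\theta}(x)\ge0\quad\text{for all }(x,y)\in W. \tag{2}$$

This is all that we use about the estimate.

Our warm-up set consists of pairs $p\pm te_d$. Equal labels on such a pair bound $|\hat w_d|$ from above, and different labels bound it from below. We use one pair for the upper bound and $d$ pairs for the lower bound.

**Theorem 2.** *For every $d$ and $\epsilon\in(0,1)$ there are $2d+2$ points and a threshold $\Delta>0$, independent of the hidden model, with the following property. If $W$ contains these points with their labels, then for every $n\ge0$ and every choice of anchors, $\texttt{AlgLC}_a$ is an $(\epsilon,0)$-auditor for feature sensitivity on $\mathcal H_{LC}$.*

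We count the labels of these points as queries, so the total is $2d+2+n$. For $c\ge1$ we have $\log(2c/\epsilon)\ge\log2$. Any $n=O(d\log(2c/\epsilon))$ therefore gives the bound of [1, §3.1.2], and $n=0$ already suffices. The proof is in Appendices A.2 and A.3.

**Table 1:** Worst-case number of queries.

| Auditor | In [1] | Here |
|---|---|---|
| $\texttt{AlgLC}_c$ | $1$ | $1$ |
| $\texttt{AlgLC}_a$ | $O(d\log(2c/\epsilon))$ | $2d+2$ |

## 4 Discussion

**The Warm-up Set.** Theorem 2 concerns the auditor's decision. It does not say that $\hat\theta$ approximates $\theta$, and it does not cover warm-up sets that omit our points. Theorem 1 involves no such choice of input.

**Synthetic Queries.** The tolerance $\epsilon$ affects how far apart the points of a pair are, and has no effect on how many pairs are needed. This relies on being allowed to query any point of $\mathbb R^d$, as in [1]. For homogeneous classifiers ($b=0$), the queries can be rescaled to unit length.

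**The Value of Explanations.** With $n=0$ no anchor is used, so labels alone audit a linear classifier in $O(d)$ queries. The saving from counterfactuals is therefore at most a factor $2d+2$, however small $\epsilon$ is.

## 5 Related Work

**Auditing with Guarantees.** Yan and Zhang [4] study query-efficient audits of demographic parity. The framework and both auditors considered here come from [1], as do the use of pairs and the observation that an audit can succeed after learning only part of a model. That paper also treats decision trees and finite classes. Those proofs are already a few lines long, and we do not revisit them.

**Geometry of Counterfactuals.** It is classical that the shortest path to a halfspace follows its normal, and we claim no novelty for this fact. Dissanayake and Dutta [5] extend the observation of [1] to differentiable boundaries using tangent hypersurfaces. Otto, Kurtz, den Hertog and Birbil [6] use subdifferential optimality conditions to recover a hyperplane from one counterfactual under any differentiable norm. Both treat queries off the boundary and counterfactuals on it.

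Our argument borrows the orthogonal decomposition from the standard proof of the representer theorem [7]. It needs no derivative, no projection formula, and no information about where either point lies.

**Learning from Membership Queries.** Lowd and Meek [8] recover the weights of a linear classifier by probing along coordinate directions, and our pairs are in that spirit. The learners of [2] and of Chen, Hassani and Karbasi [9] also estimate the whole weight vector. We probe along one direction only and perform no search.

## 6 Conclusions and Future Work

Both linear auditors of [1] can be analyzed without solving an optimization or learning problem. The counterfactual auditor needs only the minimality of the explanation. The anchor auditor needs only consistency with $2d+2$ labels. It would be interesting to know whether similarly small sets of labels decide feature sensitivity for richer hypothesis classes.

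## A Appendix

### A.1 Auditing with Counterfactual Explanations

**Theorem 1** (restated). *For every $\epsilon\in[0,1]$, a single query makes $\texttt{AlgLC}_c$ an $(\epsilon,0)$-auditor for feature sensitivity on $\mathcal H_{LC}$.*

*Proof.* If $w=0$, the answer `No` is correct. Otherwise write

$$x'=x+\lambda w+v,\qquad v\perp w.$$

The point $x+\lambda w$ has the same value of $f_\theta$ as $x'$, and hence the same label. So $\lambda\ne0$. Also $v=0$, since otherwise $x+\lambda w$ would be closer to $x$ than $x'$ is, by Pythagoras' theorem. Thus $x'_d-x_d=\lambda w_d$, and the auditor answers `Yes` exactly when $w_d\neq0$. By (1), this is exactly when $s(h_\theta)>0$. ∎

*Remark (unattained minimum).* The negative class is open, so a positive query has no nearest counterfactual. The proof covers both usual remedies, because the step $v=0$ compares only points with equal values of $f_\theta$. If the DS returns the nearest point with $f_\theta\le-\eta$ for some $\eta>0$, the proof is unchanged. In [1], the DS takes the nearest boundary point and pushes it across along $w$. There the step $v=0$ applies to the boundary point, so $x'-x$ is again a multiple of $w$. It is nonzero because the labels differ.

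### A.2 From the Score to the Weight of Interest

**Lemma 1.** *For every $\epsilon>0$ there is $\gamma\in(0,1]$ such that $\|\theta\|=1$ and $s(h_\theta)>\epsilon$ imply $|w_d|\ge\gamma$.*

*Proof.* Otherwise there are unit vectors $\theta^k$ with $s(h_{\theta^k})>\epsilon$ and $w^k_d\to0$. Passing to a subsequence, $\theta^k$ converges to a unit vector $\theta$ with $w_d=0$.

Then $f_\theta$ is an affine function of $z$ alone and is not identically zero. Since $z$ has a density, $f_\theta$ takes the same nonzero value on both points of almost every pair. Each such pair is unresponsive under $h_{\theta^k}$ for all large $k$. Bounded convergence gives $s(h_{\theta^k})\to0$, a contradiction. ∎

### A.3 Auditing with Anchor Explanations

**Theorem 2** (restated). *For every $d$ and $\epsilon\in(0,1)$ there are $2d+2$ points and a threshold $\Delta>0$, independent of the hidden model, with the following property. If $W$ contains these points with their labels, then for every $n\ge0$ and every choice of anchors, $\texttt{AlgLC}_a$ is an $(\epsilon,0)$-auditor for feature sensitivity on $\mathcal H_{LC}$.*

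*Proof.* Take $\gamma$ from Lemma 1 and set

$$r=\frac2\gamma,\qquad \Delta=\frac1{2dr},\qquad R=\frac2\Delta .$$

Let $p_i=e_i$ for $i<d$, and let $p_d=0$. For every unit parameter vector $u$ we have $|f_u(p_i)|\le\sqrt2<2$. The $2d+2$ points are

$$p_1\pm re_d,\ \ \dots,\ \ p_d\pm re_d,\qquad p_1\pm Re_d .$$

If one of these pairs $p\pm te_d$ has labels $y_\pm$, multiplying its two inequalities in (2) gives

$$y_+y_-\left(f_{\hat\theta}(p)^2-t^2\hat w_d^{\,2}\right)\ge0. \tag{3}$$

*Suppose $s(h_\theta)=0$.* By (1), $w_d=0$, so the points $p_1\pm Re_d$ have equal labels. By (3), $R|\hat w_d|\le|f_{\hat\theta}(p_1)|<2$. Hence $|\hat w_d|<\Delta$, and the answer is `No`.

*Suppose $s(h_\theta)>\epsilon$.* Then $\theta\ne0$, and we may scale it to unit length. By Lemma 1, $r|w_d|\ge2>|f_\theta(p_i)|$, so each pair $p_i\pm re_d$ has different labels. By (3), $|f_{\hat\theta}(p_i)|\le r|\hat w_d|$ for every $i$.

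Now $\hat b=f_{\hat\theta}(p_d)$, and $\hat w_i=f_{\hat\theta}(p_i)-f_{\hat\theta}(p_d)$ for $i<d$. Therefore

$$1=\|\hat\theta\|\le|\hat b|+\sum_{i<d}|\hat w_i|+|\hat w_d|\le\big((2d-1)r+1\big)\,|\hat w_d| .$$

Since $r>1$, this gives $|\hat w_d|>1/(2dr)=\Delta$, and the answer is `Yes`. ∎

*Remark (explicit constants).* The proof does not need the value of $\gamma$, but it is easy to supply for the distribution of [1]. Let $d\ge2$, let $z$ be uniform on the unit ball, and let $\{a,a'\}=\{0,1\}$. We claim that $\gamma=\epsilon/(2d)$ works.

Let $\theta=(w',w_d,b)$ be a unit vector with $s(h_\theta)>\epsilon$. We may assume $|w_d|\le1/4$. For a responsive pair, $\langle w',z\rangle+b$ lies between $0$ and $-w_d$. One such pair exists, so $|b|\le\|w'\|+|w_d|$, which forces $\|w'\|\ge1/4$. The responsive $z$ therefore lie in a slab of width at most $4|w_d|$.

Each one-dimensional marginal of $z$ has density proportional to $(1-t^2)^{(d-2)/2}$ on $[-1,1]$. This function is at most $1$, and its integral is at least $\int_{-1}^1(1-|t|)^{d-2}\,dt=2/(d-1)$. Hence $\epsilon<2(d-1)|w_d|$, which proves the claim. The threshold then has the form $\Delta=\epsilon/(2c)$ used in [1], with $c=4d^2$.
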